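# Directed Network Factors and the Projected Nuclear Norm: Sharp Thresholds for Exact Recovery

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the network realized GARCH–Itô model, pervasive volatility spillovers are the off-diagonal part of a low-rank matrix. They are penalized by the smallest nuclear norm obtainable by filling in the diagonal. We ask when this rule returns the true matrix, and find two sharp thresholds. Every factor with coherence $\nu<\sqrt2-1$ is recovered, and no larger constant is valid. A factor on $N$ assets with independent, uniformly distributed sending and receiving loadings is recovered up to rank $N-\{1+o(1)\}(3\pi N/8)^{2/3}$, and not beyond. If the network also has unknown sparse edges of degree at most $d$, the convex program separates the two components whenever $(2d+1)\nu<2/(3\sqrt3)$. This constant cannot be improved by 8 percent. The existing theory of the model assumes a regularity condition that, at rank one, forbids any asset from both sending and receiving through the factor. We obtain estimation bounds without it.

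## 1 Introduction

This paper determines when a directed network factor can be recovered from its off-diagonal entries by nuclear-norm minimization. In the model of Song (2026), the volatility spillover matrix has zero diagonal, because own feedback is a separate parameter. A low-rank factor $L_0$ is therefore visible only through its off-diagonal part $R_0$. The projected nuclear norm assigns to $R_0$ the least nuclear norm of any completion. Whether this penalty measures the intended factor depends on whether the minimizing completion is $L_0$.

Song (2026) assumes that it is, and assumes further that the penalty has a decomposability property of the type used by Negahban et al. (2012). Separation and estimation results are derived from these two conditions. We show that the second is very restrictive. For a rank-one network without sparse edges, the specification used in that paper's empirical inference, it forces total connectedness to equal one. The reported estimate is 0.9126.

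The factor-analysis literature treats the positive semidefinite version of our question. Saunderson et al. (2012) prove that minimum trace factor analysis recovers every factor with coherence below $1/2$, and that this constant is sharp. For random loadings, they relate recovery to ellipsoid fitting, whose transition occurs at corank $2\sqrt N$ (Misiakiewicz and Wen, 2026; Koehler and Sohn, 2026). These results use a semidefinite constraint that a directed and signed network does not satisfy.

The matrix-completion literature allows directed factors. It usually samples entries at random (Candès and Recht, 2009), but deterministic sufficient conditions are known. If at most $k$ entries are missing from each row and column, Theorems 3.4 and 4.2 of Liu et al. (2021) give recovery when $k\nu<1/4$. Chandrasekaran et al. (2011) initiated the deterministic analysis of unknown sparse errors. For errors of degree $d$ in a fully observed matrix, the conditions of Hsu et al. (2011), expressed through coherence alone, give $d\nu<1/8$. Chen et al. (2013) allow errors and missing entries together, with a constant of at most $1/16$.

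Our first result identifies the exact constant for missing entries. Recovery holds when $k\nu<\sqrt2-1$, and the constant is optimal for every $k$. The projected nuclear norm is the case $k=1$. Our second result locates the transition for independent random loadings at corank $(3\pi N/8)^{2/3}$. Both the worst-case constant and the typical-case exponent thus differ from those of factor analysis.

We then return to the full network. We prove separation under a nearly optimal condition and derive error bounds for the penalized estimator. The deterministic proofs reduce a matrix inequality to an inequality between two vectors, using the measurement characterization of quantum fidelity due to Fuchs and Caves (1995). The random case uses concentration over a net, as in Milman's (1971) proof of Dvoretzky's theorem, together with a separate argument for perturbations concentrated on few assets.

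Section 2 defines the problem and examines the regularity condition. Section 3 states the two thresholds, Section 4 treats separation and estimation, and Section 5 discusses what remains open. Appendices A–C contain the proofs.

**Notation.** We write $\|A\|_2$, $\|A\|_F$, and $\|A\|_*$ for the spectral, Frobenius, and nuclear norms. The norms $\|A\|_1$ and $\|A\|_\infty$ are entrywise, and $\|x\|$ is Euclidean length. Set $\langle A,B\rangle=\operatorname{tr}(A^\top B)$ and $|A|=(A^\top A)^{1/2}$. A matrix is *hollow* if its diagonal vanishes, and $P_{\rm off}$ is the projection onto hollow matrices. A set of matrix positions has *degree* at most $k$ if it meets each row and column at most $k$ times. Three constants recur:

$$c_0=\frac{8}{3\pi},\qquad c_1=1+\sqrt2,\qquad c_2=\frac{3\sqrt3}{2}.$$

## 2 Model Setup

Let $z_t\in\mathbb R^N$ be the vector of daily log integrated volatilities, with conditional mean $q_t$. The model of Song (2026) implies

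$$q_t=\widetilde\omega+\gamma q_{t-1}+(\beta I_N+M_0)z_{t-1},\qquad M_0=R_0+S_0,\qquad R_0=P_{\rm off}(L_0).$$

The matrix $S_0$ is hollow, and its support $\mathcal A$ has $s$ elements and degree at most $d$. The factor has rank $r\ge1$ and compact singular value decomposition $L_0=U\Sigma V^\top$. Row $i$ of $U$ describes how asset $i$ receives volatility, and row $i$ of $V$ describes how it sends volatility. Put $P=UU^\top$, $Q=VV^\top$, $P^\perp=I_N-P$, and $Q^\perp=I_N-Q$. The *coherence* is

$$\nu=\max_i\max\{P_{ii},Q_{ii}\}\in[r/N,1].$$

The projected nuclear norm is $\Omega_*(R)=\min\{\|L\|_*:P_{\rm off}(L)=R\}$. We say that $L_0$ is *recovered* if it is the unique minimizer at $R=R_0$. This is the completion requirement in Assumption 4(i) of Song (2026).

The directional derivative of the nuclear norm at $L_0$ is (Watson, 1992)

$$f(\Delta)=\langle UV^\top,\Delta\rangle+\|P^\perp\Delta Q^\perp\|_*.\tag{1}$$

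Convexity gives $\|L_0+\Delta\|_*\ge\|L_0\|_*+f(\Delta)$. Hence $L_0$ is recovered if $f(D)>0$ for every nonzero diagonal $D$. It is not a minimizer if $f(D)<0$ for some diagonal $D$. Neither criterion involves $\Sigma$. When $|\gamma+\beta|<1$, every example below can therefore be scaled to give a stable recursion.

The hypothesis of the next proposition is part of Assumption 4(ii) of Song (2026).

**Proposition 1.** *Let $N\ge2r+2$, and let $L_0$ be a minimum-nuclear-norm completion of $R_0$. Suppose that some hollow $E_0\in\partial\Omega_*(R_0)$ has the following property. For every hollow $H$ with $PH=HQ=0$, there is a hollow $F_H$ with*

$$\|F_H\|_2\le1,\qquad\langle F_H,H\rangle=\Omega_*(H),\qquad E_0+F_H\in\partial\Omega_*(R_0).$$

*Then $UV^\top$ is hollow.*

At rank one, the conclusion is $U_iV_i=0$ for every asset. If also $S_0=0$, then $M_0^2=0$. The response matrix $\{(1-\gamma-\beta)I_N-M_0\}^{-1}M_0$ is then a multiple of $M_0$, so its off-diagonal share, which defines total connectedness, equals one. None of the results below uses this condition.

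## 3 Completion and Sharp Thresholds

### 3.1 Arbitrary loadings

The following inequality takes the place of decomposability.

**Lemma 1.** *For every $N\times N$ matrix $\Delta$,*

$$f(\Delta)\ge\|\Delta\|_*-\frac{c_1}{2}\left\{\operatorname{tr}(P|\Delta^\top|)+\operatorname{tr}(Q|\Delta|)\right\}.\tag{2}$$

*Consequently,*

$$f(\Delta)\ge(1-c_1\nu)\|\Delta\|_*-c_1\sqrt r\,\|P_{\rm off}(\Delta)\|_F.\tag{3}$$

We state the threshold for a general set of free positions.

**Theorem 1.** *Let $k\ge1$ be an integer.*

*(i) If $\mathcal B$ has degree at most $k$ and $k\nu<\sqrt2-1$, then $L_0$ uniquely minimizes the nuclear norm among matrices that agree with it outside $\mathcal B$. In particular, $L_0$ is recovered whenever $\nu<\sqrt2-1$.*

*(ii) For every $\varepsilon>0$, there are $N$, $L_0$, and a set $\mathcal B$ of degree $k$ such that $k\nu<\sqrt2-1+\varepsilon$ and $L_0$ is not a minimizer. When $k=1$, the set $\mathcal B$ is the diagonal.*

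Taking $k=d+1$ covers a network whose sparse support is known. The constant $\sqrt2-1\approx0.4142$ is optimal over all ranks, although we do not claim optimality at each fixed rank. Small examples come close: the proof gives a factor with $N=16$, $r=6$, and $\nu<0.42$ that is not recovered.

### 3.2 Random directed loadings

Typical directed factors are recovered far beyond the range of Theorem 1.

**Theorem 2.** *Let $U$ and $V$ be independent and uniformly distributed over $N\times r$ matrices with orthonormal columns. Let the positive singular values be arbitrary. Put*

$$n=N-r,\qquad n_*=\left(\frac{3\pi N}{8}\right)^{2/3},$$

*and fix $\varepsilon\in(0,1)$. As $N\to\infty$, the following hold with probability tending to one.*

*(i) If $n\ge(1+\varepsilon)n_*$, then $L_0$ is recovered.*

*(ii) If $n\le(1-\varepsilon)n_*$, then $L_0$ is not a minimum-nuclear-norm completion.*

The threshold balances the two terms in (1). The diagonal of $UV^\top$ has length close to one, so a diagonal perturbation of unit length can lower the first term by about one. If the perturbation is spread over the assets, the second term behaves like the nuclear norm of an $n\times n$ Gaussian matrix divided by $N$, which is about $c_0n^{3/2}/N$. Most of the proof shows that concentrated perturbations do no better.

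A positive semidefinite factor with $r>N/2$ is never recovered by $\Omega_*$, because $f(-I_N)=N-2r$. Independent sending and receiving loadings raise the admissible rank to $N-o(N)$. The required corank is nevertheless of larger order than the value $\sqrt N$ obtained by comparing the $N^2-n^2$ parameters with the $N^2-N$ observed entries. In factor analysis, the convex threshold and the parameter count have the same order.

## 4 Network Separation and Estimation

### 4.1 Separation from unknown sparse edges

Written in terms of the completion, the noiseless program of Song (2026) is

$$\min_{L,S}\ \|L\|_*+\lambda\|S\|_1\quad\text{subject to}\quad P_{\rm off}(L)+S=M_0,\tag{4}$$

where $\lambda$ is the ratio of the two penalties. Define the matching norm

$$\|\Delta\|_\pi=\max_\sigma\sum_i|\Delta_{i,\sigma(i)}|,$$

where $\sigma$ ranges over permutations.

**Lemma 2.** *If $\Delta=\Delta_1+\Delta_2$, then*

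$$f(\Delta)\ge\|\Delta\|_\pi-c_2\nu\|\Delta_1\|_1-c_2\sqrt r\,\|\Delta_2\|_F.$$

**Theorem 3.** *(i) If $c_2\nu<\lambda\le1/(2d+1)$, then $(L_0,S_0)$ is the unique solution of (4). Thus $\lambda=1/(2d+1)$ succeeds whenever*

$$(2d+1)\nu<\frac{2}{3\sqrt3}\approx0.3849.$$

*(ii) For every $d\ge0$ and $\varepsilon>0$, some pair with $(2d+1)\nu<\sqrt2-1+\varepsilon$ fails to solve (4) for every $\lambda>0$.*

Part (i) places no restriction on the signs or sizes of the edges. It covers nine assets with degree-one edges and a rank-one factor with $\nu\le0.128$, where loadings of equal magnitude give $\nu=1/9$. By comparison, Theorem 2 of Song (2026) requires a product of two transversality constants to be below $1/10$. These constants are at least $\sqrt\nu$ and one when $S_0\ne0$, so that condition needs $N>100r$.

### 4.2 Penalized network estimation

Let $\widehat w_t$ and $\widehat x_t$ be the residualized response and filtered design of Song (2026). The next result is deterministic and does not depend on how they are constructed. Define

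$$\mathcal L(M)=\frac1T\sum_{t=1}^T\|\widehat w_t-M\widehat x_t\|^2,\qquad G=P_{\rm off}\{\nabla\mathcal L(M_0)\}.$$

Suppose that $T^{-1}\sum_t\widehat x_t\widehat x_t^\top\succeq\phi I_N$ with $\phi>0$. Let $(\widehat L,\widehat S)$, with $\widehat S$ hollow, be any pair at which

$$\mathcal L\{P_{\rm off}(L)+S\}+\lambda_R\|L\|_*+\lambda_S\|S\|_1$$

is no larger than at $(L_0,S_0)$. This includes a minimizer under any constraints that the true pair satisfies. The penalties are positive, and $\widehat M=P_{\rm off}(\widehat L)+\widehat S$.

**Theorem 4.** *(i) Suppose that $S_0=\widehat S=0$ and $\eta=1-c_1\nu>0$. If $\|G\|_2\le\eta\lambda_R/2$, then*

$$\|\widehat M-M_0\|_F\le\frac{c_1\lambda_R\sqrt r}{\phi},\qquad\|\widehat L-L_0\|_*\le\frac{c_1^2\lambda_Rr}{2\eta\phi}.$$

*(ii) In general, suppose that for some $\eta\in(0,1)$,*

$$\frac{c_2\nu}{1-\eta}\le\frac{\lambda_S}{\lambda_R}\le\frac{1-\eta}{2d+1},\qquad\|G\|_2\le\eta\lambda_R,\qquad\|P^\perp GQ^\perp\|_\infty\le\eta\lambda_S.$$

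*Then*

$$\|\widehat M-M_0\|_F\le\frac{5\lambda_R\sqrt r+2\lambda_S\sqrt s}{\phi}.$$

Part (i) controls the whole factor, including its unobserved diagonal, up to the sharp threshold of Theorem 1.

In part (ii), $\|P^\perp GQ^\perp\|_\infty\le(1+\sqrt{N\nu})^2\|G\|_\infty$, because the rows of $P$ and $Q$ have length at most $\sqrt\nu$. When $\nu=O(1/N)$, the score conditions therefore follow from those of Song (2026), up to constants. The penalties used there have a ratio of order $\sqrt{\log N}/N$. For large $N$, this ratio lies in the required interval if $d=o(N/\sqrt{\log N})$. Part (ii) then gives that paper's rate for the network $M_0$, which is the matrix entering the connectedness measures.

We use unit edge weights and unrestricted curvature. The latter is verified for a Gaussian design in Proposition SA.1 of Song (2026). Part (ii) does not bound the two components separately.

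## 5 Conclusion

The projected nuclear norm recovers every directed factor with coherence below $\sqrt2-1$. For independent random loadings, it succeeds down to corank $(3\pi N/8)^{2/3}$. Both thresholds are sharp. The deterministic argument also gives separation and estimation guarantees for networks in which assets both send and receive volatility through the factor.

One constant remains undetermined. When the sparse support is unknown and $d\ge1$, the threshold of (4) in terms of $(2d+1)\nu$ lies between $2/(3\sqrt3)$ and $\sqrt2-1$. We have not closed this gap.

## Appendix A. Proof of Proposition 1

On hollow matrices, the dual of $\Omega_*$ is the spectral norm (Song, 2026, Lemma 1). Every hollow subgradient at $R_0$ is therefore a contraction. Also $\langle E_0,L_0\rangle=\Omega_*(R_0)=\|L_0\|_*$, which forces $E_0V=U$.

Choose $r$ linearly independent rows of $V$. For each other index $j$, there is a unit vector $y\in\ker V^\top$ supported on these rows and $j$, with $y_j\ne0$. These vectors span $\ker V^\top$. Fix one of them. At least $N-r-1\ge r+1$ coordinates lie outside its support, and they carry a unit vector $x\in\ker U^\top$.

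The matrix $H=xy^\top$ is hollow and satisfies $PH=HQ=0$. Moreover, $1=\langle H,H\rangle\le\Omega_*(H)\le\|H\|_*=1$. The conditions on $F_H$ and $F_{-H}$ then give $F_{\pm H}y=\pm x$. Since $E_0+F_{\pm H}$ is a contraction, $\|E_0y\pm x\|\le1$ for both signs. The parallelogram identity gives $E_0y=0$. Thus $E_0=UV^\top$, and $E_0$ is hollow. ∎

## Appendix B. Proofs for Completion Results

### B.1 Reduction to pairs of vectors

Define

$$h(x,y)=\|P^\perp x\|\,\|Q^\perp y\|-\|Px\|\,\|Qy\|.$$

**Lemma 3.** *Let $\Delta=XY^\top$ with $X,Y\in\mathbb R^{N\times p}$. There is an orthonormal basis $o_1,\ldots,o_p$ of $\mathbb R^p$ such that $x_j=Xo_j$ and $y_j=Yo_j$ satisfy $f(\Delta)\ge\sum_jh(x_j,y_j)$.*

*Proof.* Put $A=X^\top P^\perp X$ and $B=Y^\top Q^\perp Y$. Polar decomposition gives $\|P^\perp\Delta Q^\perp\|_*=\operatorname{tr}(A^{1/2}BA^{1/2})^{1/2}$. Fuchs and Caves (1995) show that some orthonormal basis satisfies

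$$\operatorname{tr}(A^{1/2}BA^{1/2})^{1/2}=\sum_j(o_j^\top Ao_j)^{1/2}(o_j^\top Bo_j)^{1/2}.\tag{5}$$

We recall the argument. If $A,B\succ0$, then $K=A^{-1/2}(A^{1/2}BA^{1/2})^{1/2}A^{-1/2}$ is positive definite and $KAK=B$. Take its eigenvectors $o_j$, with eigenvalues $\kappa_j$. Then $o_j^\top Bo_j=\kappa_j^2\,o_j^\top Ao_j$, and both sides of (5) equal $\operatorname{tr}(AK)$. In the singular case, add $\epsilon I_p$ to both matrices and let $\epsilon\downarrow0$ along a convergent sequence of bases.

The right side of (5) is $\sum_j\|P^\perp x_j\|\|Q^\perp y_j\|$. Since $\Delta=\sum_jx_jy_j^\top$, we also have $\langle UV^\top,\Delta\rangle\ge-\sum_j\|Px_j\|\|Qy_j\|$. Adding proves the lemma. ∎

### B.2 Proof of Lemma 1

Suppose that $\|x\|=\|y\|$, and put $a=\|Px\|$ and $b=\|Qy\|$. Then

$$h(x,y)\ge\|x\|^2-\max(a,b)^2-ab\ge\|x\|^2-\frac{c_1}{2}(a^2+b^2),\tag{6}$$

because the quadratic form $a^2+ab$ has largest eigenvalue $c_1/2$.

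Take a singular value decomposition $\Delta=\widetilde U\widetilde\Sigma\widetilde V^\top$. Apply Lemma 3 with $X=\widetilde U\widetilde\Sigma^{1/2}$ and $Y=\widetilde V\widetilde\Sigma^{1/2}$. Since $X^\top X=Y^\top Y$, every pair has $\|x_j\|=\|y_j\|$. Furthermore, $\sum_jx_jx_j^\top=|\Delta^\top|$ and $\sum_jy_jy_j^\top=|\Delta|$. Summing (6) proves (2).

Let $D$ be the diagonal part of $\Delta$. The map $A\mapsto|A|$ is 1-Lipschitz in Frobenius norm on symmetric matrices (Araki and Yamagami, 1981). Applying this to $\left(\begin{smallmatrix}0&\Delta\\\Delta^\top&0\end{smallmatrix}\right)$ and $\left(\begin{smallmatrix}0&D\\D&0\end{smallmatrix}\right)$ gives

$$\big\||\Delta^\top|-|D|\big\|_F^2+\big\||\Delta|-|D|\big\|_F^2\le2\|P_{\rm off}(\Delta)\|_F^2.$$

Since $\|P\|_F^2+\|Q\|_F^2=2r$, the expression in braces in (2) is at most $2\nu\|D\|_*+2\sqrt r\|P_{\rm off}(\Delta)\|_F$. The bound $\|D\|_*\le\|\Delta\|_*$ yields (3). ∎

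### B.3 Proof of Theorem 1

*Step 1: Sufficiency.* Let $\Delta\ne0$ be supported on $\mathcal B$. Write $\Delta=\Lambda E$, where $\Lambda$ is the diagonal matrix of row lengths and $E$ is obtained by normalizing the nonzero rows of $\Delta$. Each column of $E$ has at most $k$ nonzero entries, so

$$\|E^\top x\|^2\le k\sum_{i,j}E_{ij}^2x_i^2\le k\|x\|^2.$$

Thus $\Delta\Delta^\top\preceq k\Lambda^2$. Operator monotonicity of the square root gives $|\Delta^\top|\preceq\sqrt k\,\Lambda$. Also $\operatorname{tr}\Lambda=\langle E,\Delta\rangle\le\sqrt k\|\Delta\|_*$. Hence $\operatorname{tr}(P|\Delta^\top|)\le k\nu\|\Delta\|_*$. By transposition, the same bound holds for $\operatorname{tr}(Q|\Delta|)$. Inequality (2) now gives

$$f(\Delta)\ge(1-c_1k\nu)\|\Delta\|_*>0,$$

because $1/c_1=\sqrt2-1$.

*Step 2: Sharpness for the diagonal.* Let $p$ be a power of two, and take an orthogonal $p\times p$ matrix with entries $\pm p^{-1/2}$. Let $F_1$ and $F_2$ consist of disjoint sets of $q$ of its columns. For $a\in(0,1)$ and $b=\sqrt{1-a^2}$, set $N=2p$ and

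$$U=\begin{pmatrix}F_1&aF_2\\0&bF_2\end{pmatrix},\qquad V=\begin{pmatrix}aF_1&F_2\\bF_1&0\end{pmatrix},\qquad D=-\begin{pmatrix}I_p&0\\0&0\end{pmatrix}.$$

Both $U$ and $V$ have orthonormal columns. Direct calculation gives $\nu=(1+a^2)q/p$ and $\langle UV^\top,D\rangle=-2aq$.

Write $-D=\sum_ggg^\top$, where $g$ ranges over the $p$ columns of the orthogonal matrix, padded with zeros. The projection $P^\perp$ annihilates those from $F_1$, and $Q^\perp$ annihilates those from $F_2$. Both projections fix the others. Therefore

$$f(D)=p-2q-2aq.$$

Choose $a=\sqrt2-1$ and $q=\lfloor p/(2\sqrt2)\rfloor+1$. Then $f(D)<0$, and $\nu\to\sqrt2-1$ as $p\to\infty$. The small example in Section 3.1 has $(p,q,a)=(8,3,0.34)$.

*Step 3: Sharpness for general $k$.* Let $J_k$ be the $k\times k$ matrix with all entries $1/k$. Replace $L_0$ by $L_0\otimes J_k$ and $D$ by $\Delta=D\otimes J_k$. Since $J_k$ is a rank-one projection, the value of $f$ is unchanged. The coherence is divided by $k$, and $\Delta$ is supported on diagonal blocks of size $k$. ∎

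### B.4 Proof of Theorem 2

Write $\ell=\log N$. All $o(1)$ terms are uniform over the vectors and index sets that appear, and $c,C$ are positive constants.

*Step 1: Gaussian representation.* Let $[U,U_\perp]$ and $[V,V_\perp]$ be independent Haar orthogonal matrices. In these bases, $f(D)$ is the sum of the first $r$ diagonal entries of $D$ and the nuclear norm of its trailing $n\times n$ block. Deleting off-diagonal blocks cannot increase a nuclear norm, so $f(D)$ is nonincreasing in $r$. It therefore suffices to treat $n/n_*\to1\pm\varepsilon$. In particular, $n\asymp N^{2/3}$.

Represent $U_\perp=X(X^\top X)^{-1/2}$ and $V_\perp=Y(Y^\top Y)^{-1/2}$, where $X$ and $Y$ are independent standard Gaussian $N\times n$ matrices with rows $x_i^\top$ and $y_i^\top$. For $w\in\mathbb R^N$, put

$$W(w)=\sum_iw_ix_iy_i^\top.$$

For $p\ge q$, the singular values of a standard Gaussian $p\times q$ matrix lie within $\sqrt q+t$ of $\sqrt p$ with probability at least $1-2e^{-t^2/2}$ (Davidson and Szarek, 2001). Thus, with probability tending to one,

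$$f(\operatorname{diag}w)=\langle g,w\rangle+\frac{1+o(1)}{N}\|W(w)\|_*\quad\text{for all }w,\tag{7}$$

where $g$ is the vector of diagonal entries of $UV^\top$.

The matrix $O=UV^\top+U_\perp V_\perp^\top$ is Haar orthogonal. Its moments

$$\mathrm EO_{11}^4=\frac{3}{N(N+2)},\qquad\mathrm EO_{11}^2O_{22}^2=\frac{N+1}{(N-1)N(N+2)}$$

show that $\sum_iO_{ii}^2$, which has mean one, has variance $2/(N+2)$. The diagonal of $U_\perp V_\perp^\top$ has expected squared length $n/N$. Finally, each $g_i$ is the inner product of a uniform unit vector in $\mathbb R^N$ with an independent vector of length at most one, so $\mathbb P(|g_i|>t)\le2e^{-Nt^2/2}$. With probability tending to one, therefore,

$$\|g\|=1+o(1),\qquad\|g\|_\infty\le\ell/\sqrt N.\tag{8}$$

*Step 2: Three uniform bounds.* For an index set $I$, let $\Pi_I$ project onto the orthogonal complement of $\{x_i:i\in I\}$. Define

$$\psi_I(w)=\mathrm E\{\|\Pi_IW(w)\|_*\mid X\}.$$

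We claim that the following hold with probability tending to one.

(a) For every $I$ with $|I|\le5\ell\sqrt N$, the singular values of the row submatrices $X_I$ and $Y_I$ are $\{1+o(1)\}\sqrt n$.

(b) For every $w$, both $\|\sum_iw_i(x_ix_i^\top-I_n)\|_F$ and $\|W(w)\|_F$ are at most $n\ell\|w\|$.

(c) For every $I$ and $w$, $\big|\|\Pi_IW(w)\|_*-\psi_I(w)\big|\le\ell\sqrt{Nn}\,\|w\|$.

For (a), use the singular-value bound with $t=N^{3/10}$ and a union bound over $\exp\{O(\ell^2\sqrt N)\}$ sets.

For (b), stack $x_i$ and $y_i$ into $\xi_i\in\mathbb R^{2n}$, and set

$$\zeta_i=\operatorname{vec}(\xi_i\xi_i^\top-I_{2n})\,\mathbf 1\{\|\xi_i\|^2\le4n\}.$$

Then $\mathrm E\zeta_i\zeta_i^\top$ has spectral norm at most 2, and $\|\zeta_i\|^2\le18n^2$. We use the matrix Chernoff inequality (Tropp, 2012, Theorem 1.1). Consider independent positive semidefinite $p\times p$ matrices of norm at most $R$ whose expected sum has norm at most $\mu$. For $t\ge\mu$, their sum has norm at least $t$ with probability at most $p(e\mu/t)^{t/R}$. Take $p=4n^2$, $R=18n^2$, $\mu=2N$, and $t=n^2\ell^2$. With probability tending to one, $\|\sum_iw_i\zeta_i\|\le n\ell\|w\|$ for all $w$. The indicators equal one under (a), and the matrices in (b) are blocks of this sum.

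For (c), condition on an $X$ satisfying (a), and fix $I$ and a unit vector $w$. The map $Y\mapsto\|\Pi_IW(w)\|_*$ has Lipschitz constant at most $\|X^\top\operatorname{diag}w\|_F\le2\sqrt n$. By Gaussian concentration, a deviation exceeding $\ell\sqrt{Nn}/2$ has probability at most $2e^{-N\ell^2/32}$. Take a union bound over the $2^N$ sets and an $N^{-2}$-net of the unit sphere with at most $(3N^2)^N$ points. Under (a), both functions of $w$ in (c) are seminorms bounded by $2n\|w\|_1$. Passing from the net to the sphere therefore adds only $o(1)$.

From now on, we work on the event where (7), (8), and (a)–(c) hold.

*Step 3: The conditional mean.* Let $|I|+1\le5\ell\sqrt N$, and let $w\ne0$ vanish on $I$. Given $X$, the matrix $\Pi_IW(w)$ has the law of $\Gamma^{1/2}Z$, where $Z$ is standard Gaussian of size $n\times n$ and

$$\Gamma=\Pi_I\Big(\sum_iw_i^2x_ix_i^\top\Big)\Pi_I.$$

Applying (a) to $I\cup\{i\}$ gives $\|\Pi_Ix_i\|^2=\{1+o(1)\}n$ for $i\notin I$. Together with (b), applied to the vector $(w_i^2)$, this yields

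$$\operatorname{tr}\Gamma=\{1+o(1)\}n\|w\|^2,\qquad\|\Gamma\|_F\le\sqrt n\,\|w\|\,(\|w\|+b\|w\|_\infty),\qquad b=\ell\sqrt n.$$

The singular values of $Z/\sqrt n$ have limiting density $\pi^{-1}\sqrt{4-t^2}$ on $[0,2]$ (Marchenko and Pastur, 1967). Their expected mean square is one, so uniform integrability gives $\mathrm E\|Z\|_*=\{c_0+o(1)\}n^{3/2}$.

The function $\Gamma\mapsto\mathrm E\operatorname{tr}(Z^\top\Gamma Z)^{1/2}$ is concave and invariant under orthogonal conjugation. Averaging over conjugations gives

$$\psi_I(w)\le(\operatorname{tr}\Gamma/n)^{1/2}\,\mathrm E\|Z\|_*=\{c_0+o(1)\}n^{3/2}\|w\|.\tag{9}$$

In the other direction, $\|\Gamma^{1/2}Z\|_*\ge\operatorname{tr}(\Gamma^{1/2}|Z^\top|)$, and $\mathrm E|Z^\top|=n^{-1}\mathrm E\|Z\|_*\,I_n$ by invariance. Hölder's inequality gives $\operatorname{tr}\Gamma^{1/2}\ge(\operatorname{tr}\Gamma)^{3/2}/\|\Gamma\|_F$. Hence, for a deterministic $a_N=\{c_0-o(1)\}n^{3/2}$,

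$$\psi_I(w)\ge a_N\frac{\|w\|^2}{\|w\|+b\|w\|_\infty}.\tag{10}$$

*Step 4: Comparison with the linear term.* For $I$ and $w$ as in Step 3, we show that

$$c_0n^{3/2}|\langle g,w\rangle|\le\{1+o(1)\}\psi_I(w).\tag{11}$$

The function $\psi_I$ is convex and unchanged by coordinate sign changes. It therefore cannot increase when coordinates are reduced in absolute value. Put $\Theta=\psi_I(w)/a_N$, and let $w_{(j)}$ be the $j$th largest absolute coordinate. Apply (10) to the vector equal to $w_{(j)}$ on the $j$ largest coordinates and zero elsewhere. This gives

$$w_{(j)}\le\Theta\,(j^{-1/2}+b/j).$$

Let $J=\lceil N^{5/6}\rceil$. By (8), the $J$ largest coordinates contribute at most $C\Theta\ell N^{-1/2}(\sqrt J+b\ell)=o(\Theta)$ to $|\langle g,w\rangle|$.

Let $v$ consist of the remaining coordinates. Since $b/\sqrt J\to0$, we have $b\|v\|_\infty=o(\Theta)$. Apply (10) to $v$ and use $x^2/(x+y)\ge x-y$. This gives $\|v\|\le\Theta+b\|v\|_\infty=\{1+o(1)\}\Theta$. Cauchy–Schwarz and (8) prove (11).

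*Step 5: Concentrated perturbations.* Fix any $w\ne0$ and put $\mathcal N=\|W(w)\|_*$. We show that $\mathcal N>0$ and

$$c_0n^{3/2}|\langle g,w\rangle|\le\{1+o(1)\}\mathcal N.\tag{12}$$

Delete coordinates of $w$ in decreasing order of magnitude. Stop as soon as the remaining vector $v$ satisfies

$$\|v\|\le N^{-2}\|w\|\qquad\text{or}\qquad\|v\|_\infty\le N^{-1/4}\|v\|.$$

Each deletion multiplies the squared length by at most $1-N^{-1/2}$. The deleted set $I$ therefore has at most $4\ell\sqrt N+1$ elements. Write $w=w_I+v$. By (a),

$$\|W(w_I)\|_*\ge\frac n2\|w_I\|_1.\tag{13}$$

If the first stopping condition holds, then $\|v\|_1=o(\|w\|_1)$. Since $\|W(v)\|_*\le2n\|v\|_1$, we obtain $\mathcal N\ge cn\|w\|_1>0$. The left side of (12) is then at most $C\ell\sqrt{n/N}\,\mathcal N=o(\mathcal N)$.

Otherwise $v\ne0$ satisfies the second condition, and (10) gives

$$\psi_I(v)\ge cnN^{1/4}\|v\|/\ell.$$

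The error in (c), divided by this bound, is $O(\ell^2N^{-1/12})$. Because $\Pi_IW(w_I)=0$,

$$\mathcal N\ge\|\Pi_IW(v)\|_*\ge\{1-o(1)\}\psi_I(v)>0.$$

Thus (11) gives $c_0n^{3/2}|\langle g,v\rangle|\le\{1+o(1)\}\mathcal N$. The last two displays also give $\|v\|\le C\ell\mathcal N/(nN^{1/4})$.

For the deleted part, use $W(w_I)=(I_n-\Pi_I)\{W(w)-W(v)\}$. This projection has rank at most $|I|$, so (b) and (13) imply

$$\frac n2\|w_I\|_1\le\mathcal N+\sqrt{|I|}\,n\ell\|v\|\le C\ell^{5/2}\mathcal N.$$

By (8), $n^{3/2}|\langle g,w_I\rangle|\le C\ell^{7/2}\sqrt{n/N}\,\mathcal N=o(\mathcal N)$. This proves (12).

*Step 6: The two sides of the threshold.* Observe that $c_0n^{3/2}/N=(n/n_*)^{3/2}$. If $n/n_*\to1+\varepsilon$, then (7) and (12) give, for every $w\ne0$,

$$f(\operatorname{diag}w)\ge\frac{\|W(w)\|_*}{N}\{1-(1+\varepsilon)^{-3/2}-o(1)\}>0.$$

If $n/n_*\to1-\varepsilon$, take $w=-g$. This random choice is permitted because (c) and (9) hold for all $w$ simultaneously. Apply them with $I=\varnothing$, and note that $\ell\sqrt{Nn}=o(n^{3/2})$. Then (7) gives

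$$f(-\operatorname{diag}g)\le-1+(1-\varepsilon)^{3/2}+o(1)<0.\qquad∎$$

## Appendix C. Proofs for Network Results

### C.1 Proof of Lemma 2

Choose a signed permutation matrix $O$ with $\langle O,\Delta\rangle=\|\Delta\|_\pi$. Multiplying $L_0$, $\Delta_1$, and $\Delta_2$ on the right by $O^\top$ preserves every quantity in the lemma. We may therefore assume that $\|\Delta\|_\pi=\operatorname{tr}\Delta$.

*Step 1: A vector inequality.* Put $A=\frac{\sqrt3}{2}(2P+Q)$ and $B=\frac{\sqrt3}{2}(P+2Q)$. We claim that

$$\langle x,y\rangle-h(x,y)\le(x^\top Ax)^{1/2}(y^\top By)^{1/2}.\tag{14}$$

By homogeneity, take unit vectors. Define angles in $[0,\pi/2]$ by

$$a=\|Px\|=\sin\alpha,\quad a'=\|Py\|=\sin\alpha',\quad b=\|Qy\|=\sin\theta,\quad b'=\|Qx\|=\sin\theta'.$$

With $u=(\sqrt2a,b')$ and $v=(\sqrt2b,a')$, the right side of (14) is $\frac{\sqrt3}{2}\|u\|\|v\|$. The left side is

$$\tau=\langle x,y\rangle+ab-\cos\alpha\cos\theta.$$

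Splitting the inner product along $P$, or along $Q$, shows that $\langle x,y\rangle$ is at most both $\cos(\alpha-\alpha')$ and $\cos(\theta-\theta')$.

If $a'\ge b$, then $\cos\alpha'\le\cos\theta$, and

$$\tau\le a(a'+b)\le\frac{\|u\|}{\sqrt2}\sqrt{\frac32}\,\|v\|.$$

The case $b'\ge a$ is symmetric.

In the remaining case, $\alpha'<\theta$ and $\theta'<\alpha$. Put $\chi=\max(\alpha-\alpha',\theta-\theta')$ and $\delta=\alpha-\theta$. Then

$$0<\alpha-\theta'\le\chi+\delta\le\pi,\qquad0<\theta-\alpha'\le\chi-\delta\le\pi.$$

Since $a-b'\le2\sin\{(\alpha-\theta')/2\}$ and $b-a'\le2\sin\{(\theta-\alpha')/2\}$,

$$\cos\delta-\cos\chi=2\sin\frac{\chi+\delta}{2}\sin\frac{\chi-\delta}{2}\ge\frac12(a-b')(b-a').$$

Consequently,

$$\tau\le\cos\chi-\cos\delta+2ab\le2ab-\frac12(a-b')(b-a')=u^\top\begin{pmatrix}3/4&1/\sqrt8\\1/\sqrt8&-1/2\end{pmatrix}v.$$

This matrix has spectral norm $(1+\sqrt{33})/8<\sqrt3/2$, which proves (14).

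*Step 2: Passage to matrices.* For any factorization $\Delta=XY^\top$, Lemma 3, (14), and the arithmetic–geometric mean inequality give

$$f(\Delta)\ge\operatorname{tr}\Delta-\tfrac12\{\operatorname{tr}(X^\top AX)+\operatorname{tr}(Y^\top BY)\}.$$

Given a representation $\Delta=\sum_j\xi_j\zeta_j^\top$, take the columns of $X$ and $Y$ to be $t_j\xi_j$ and $\zeta_j/t_j$. Optimizing over $t_j>0$ yields

$$f(\Delta)\ge\operatorname{tr}\Delta-\sum_j(\xi_j^\top A\xi_j)^{1/2}(\zeta_j^\top B\zeta_j)^{1/2}.$$

Represent $\Delta_1$ entry by entry and $\Delta_2$ by its singular value decomposition. The diagonal entries of $A$ and $B$ are at most $c_2\nu$, so the first group contributes at most $c_2\nu\|\Delta_1\|_1$. By Cauchy–Schwarz, the second contributes at most

$$(\operatorname{tr}A)^{1/2}\|B\|_2^{1/2}\|\Delta_2\|_F\le c_2\sqrt r\,\|\Delta_2\|_F.\qquad∎$$

### C.2 Proof of Theorem 3

For any $L$ and hollow $S$, put

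$$\Delta=L-L_0,\qquad\Xi=S-S_0,\qquad H=P_{\rm off}(\Delta)+\Xi,\qquad\Delta_1=\Delta-H.$$

The matrix $\Delta_1$ is the diagonal part of $\Delta$ minus $\Xi$. Therefore

$$\|\Delta_1\|_1\le\|\Delta\|_\pi+\|\Xi\|_1.\tag{15}$$

By König's edge-coloring theorem, $\mathcal A$ is a union of at most $d$ partial matchings. Since $\Xi=H-\Delta$ on $\mathcal A$, its restriction to $\mathcal A$ satisfies $\|\Xi_{\mathcal A}\|_1\le d\|\Delta\|_\pi+\sqrt s\|H\|_F$. It follows that

$$\|S\|_1-\|S_0\|_1\ge\|\Xi\|_1-2\|\Xi_{\mathcal A}\|_1\ge\|\Xi\|_1-2d\|\Delta\|_\pi-2\sqrt s\,\|H\|_F.\tag{16}$$

If $(L,S)$ is feasible in (4), then $H=0$. By Lemma 2, (15), and (16), its objective exceeds that of $(L_0,S_0)$ by at least

$$(1-c_2\nu-2d\lambda)\|\Delta\|_\pi+(\lambda-c_2\nu)\|\Xi\|_1.$$

Both coefficients are positive under the stated condition. This proves (i).

For (ii), take $L_0$ and $\Delta=D\otimes J_k$ from Step 3 of Appendix B.3, with $k=2d+1$. Choose $t>0$ with $\|L_0+t\Delta\|_*<\|L_0\|_*$. Within each diagonal block, let $S_0$ equal $t\Delta$ at the positions with $j-i\in\{1,\ldots,d\}$ modulo $k$. Set all other entries to zero. Then $S_0$ has degree at most $d$, and $tP_{\rm off}(\Delta)=S_0+S_0^\top$. The pair $(L_0+t\Delta,-S_0^\top)$ is feasible and has a smaller objective for every $\lambda$. ∎

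### C.3 Proof of Theorem 4

Use the notation of Appendix C.2 at $(\widehat L,\widehat S)$, so that $H=\widehat M-M_0$. Expanding the quadratic loss in the objective inequality gives

$$\phi\|H\|_F^2+\langle G,H\rangle+\lambda_Rf(\Delta)+\lambda_S(\|\widehat S\|_1-\|S_0\|_1)\le0.\tag{17}$$

*Part (i).* Since $G$ is hollow, $\langle G,H\rangle=\langle G,\Delta\rangle\ge-\eta\lambda_R\|\Delta\|_*/2$. Substituting (3) into (17) gives

$$\phi\|H\|_F^2+\frac{\eta\lambda_R}{2}\|\Delta\|_*\le c_1\lambda_R\sqrt r\,\|H\|_F.$$

Dropping the second term proves the first bound. Maximizing $c_1\lambda_R\sqrt r\,t-\phi t^2$ over $t$ proves the second.

*Part (ii).* Put $\lambda=\lambda_S/\lambda_R$. Since $\|UV^\top\|_\infty\le\nu$, definition (1) gives

$$f(\Delta)\ge\|P^\perp\Delta Q^\perp\|_*-\nu\|\Delta_1\|_1-\sqrt r\,\|H\|_F.$$

Average this inequality and Lemma 2, with weights $\eta$ and $1-\eta$, to obtain

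$$f(\Delta)\ge(1-\eta)\|\Delta\|_\pi+\eta\|P^\perp\Delta Q^\perp\|_*-c_2\nu\|\Delta_1\|_1-c_2\sqrt r\,\|H\|_F.$$

Let $G_\perp=P^\perp GQ^\perp$. The matrix $G-G_\perp=PG+P^\perp GQ$ has Frobenius norm at most $\sqrt{2r}\|G\|_2$. Hence

$$\begin{aligned}\langle G,H\rangle&=\langle G-G_\perp,H\rangle+\langle G_\perp,\Delta\rangle-\langle G_\perp,\Delta_1\rangle\\&\ge-\eta\lambda_R\left\{\sqrt{2r}\,\|H\|_F+\|P^\perp\Delta Q^\perp\|_*+\lambda\|\Delta_1\|_1\right\}.\end{aligned}$$

Insert the last two bounds and (16) into (17). The terms in $\|P^\perp\Delta Q^\perp\|_*$ cancel. Because $c_2\nu+\eta\lambda\le\lambda$, inequality (15) leaves

$$\phi\|H\|_F^2+\lambda_R\{1-\eta-(2d+1)\lambda\}\|\Delta\|_\pi\le\left\{(c_2+\sqrt2)\lambda_R\sqrt r+2\lambda_S\sqrt s\right\}\|H\|_F.$$

The second term on the left is nonnegative, and $c_2+\sqrt2<5$. ∎
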